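# OPTIMAL CONVERGENCE EXPONENTS FOR OBJECTIVE PARAMETER PENALTY METHODS WITH AN UNRELIABLE SUBPROBLEM SOLVER

Claude

*Autonomous unpublished manuscript*

**Abstract.** The objective parameter algorithm of Meng, Hu and Dang requires a global minimizer of every penalty subproblem, and one wrong answer can destroy its convergence. We allow the solver to fail arbitrarily on an unknown fraction $\tau$ of the calls. We assume that a feasible point and a lower bound on the optimal value are known. We also assume either that the objective term of the penalty is one-sided, or that the feasible set is connected and the objective is continuous. For each $p\in(0,1/2]$ we give an algorithm whose error after $n$ calls is at most $\exp(-nR_p(\tau)+o(n))$, simultaneously for all $\tau$. The exponent $R_p$ is explicit and is positive for $\tau<1-p$. With $p=1/2$, the algorithm keeps the exponent of bisection for an exact solver and converges linearly for every $\tau<1/2$. Under mild conditions on a fixed penalty function, the $R_p$ are exactly the maximal worst-case guarantees among methods that use only the solver's answers, return feasible points and are not told $n$ or $\tau$.

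*Mathematics Subject Classification.* Primary: 90C30; Secondary: 65K05, 90C60.

*Key words and phrases.* Nonlinear programming, penalty function, objective parameter, unreliable solver, search with lies.

## 1. Introduction.

We study the nonlinear program

$$
(P)\qquad \min\ f_0(x)\quad\text{s.t.}\quad f_i(x)\le 0,\ i\in I=\{1,\dots,m\},
$$

with $f_i:\mathbb R^d\to\mathbb R$. Write $X$ for its feasible set and $M_*=\inf_X f_0$ for its optimal value.

An objective penalty method searches for $M_*$ while keeping the weight of the constraints fixed. Morrison [14] did this for equality constraints with the function $(f(x)-M)^2+|g(x)|^2$. Mauricio and Maculan [11] used the one-sided function $\max\{f_0(x)-M,f_1(x),\dots,f_m(x)\}$. Meng, Hu and Dang [13] considered the subproblems

$$
(P(M))\qquad \min_{x\in Y}\ F(x,M)=Q(f_0(x)-M)+\sum_{i\in I}P(f_i(x)),
$$

where $X\subset Y\subset\mathbb R^d$. Their algorithm, OPFA, bisects on $M$. Their main result [13, Theorem 2.4] states that its limit points solve (P) when $X$ is connected and compact, the data are continuous and a level set is bounded. Exactness and further algorithms were studied in [12].

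That theorem requires every nonconvex subproblem to be solved globally. A solver may instead stop at a local minimizer, and the user cannot tell when this has happened. Level-set methods for convex programs [1], [4] accept inexact solutions, but they rely on valid lower bounds for the subproblem values.

An unreliable solver errs in one direction only. A zero of $F(\cdot,M)$ proves that $M\ge M_*$, whereas a positive value proves nothing. This is the half-lie model of Rivest, Meyer, Kleitman, Winklmann and Spencer [15]. The closest quantitative result known to us is due to Deppe, Lebedev, Maringer and Polyanskii [5]. Using arbitrary yes-no questions, with the number of questions and the fraction $\tau$ of half-lies given in advance, they attain the exponent

$$
R(\tau)=\tau\ln\tau+(1+\tau)\ln\frac{2}{1+\tau}.
$$

Their strategy is tuned to $\tau$. Unknown numbers of false answers have been studied for array search [7] and for regret in pricing [10]. To our knowledge, the exponents that a single strategy can attain for all fractions of half-lies at once have not been determined.

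We determine them for objective parameter methods. With $0\ln0=0$, define for $s,\tau,p\in[0,1]$

$$
G(s,\tau)=\tau\ln\tau-(s+\tau)\ln(s+\tau)-(1-s)\ln(1-s),\qquad U_p(\tau)=\max_{0\le s\le p}G(s,\tau).
$$

The function $G$ is concave in $s$ and is largest at $s=(1-\tau)/2$. Hence $U_p(\tau)=G(\min\{p,(1-\tau)/2\},\tau)$ and $G(s,\tau)\le U_{1/2}(\tau)=R(\tau)$. For $p\in(0,1/2]$, let $\omega_p$ be the positive root of $\ln(2-e^{-\omega})=(1-p)\omega$, let $\tau_p=1/(2e^{\omega_p}-1)$, and put

$$
R_p(\tau)=\begin{cases}U_p(\tau),&0\le\tau\le\tau_p,\\ \omega_p\max\{0,\,1-p-\tau\},&\tau_p\le\tau\le1.\end{cases}\tag{1}
$$

Theorem 2.4 gives, under assumptions (A1)–(A3) below, an algorithm that attains $R_p(\tau)$ for all $\tau$ at once. These assumptions are weaker than those of [13, Theorem 2.4]. Any failure fraction below one can be tolerated by taking $p$ small. For $p=1/2$, the algorithm matches the tuned exponent $R(\tau)$ on the whole range $0\le\tau\le\sqrt5-2$ without knowing $\tau$.

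Theorem 3.2 is the converse. It concerns methods, possibly randomized, that use only the answers to $(P(M))$ for fixed $P,Q$, return feasible points and do not know the number of calls in advance. If $Q$ is nondecreasing on $[0,\infty)$ and $P(0+)=0$, every worst-case guarantee of such a method lies below a single $R_p$.

Section 2 contains the algorithm and its convergence theorem, and Section 3 proves the converse. Section 4 evaluates the exponents in examples.

## 2. A penalty function method for an unreliable solver.

We make the following assumptions.

- **(A1)** $P,Q:\mathbb R\to[0,+\infty]$, $Q(0)=0$, $Q(t)>0$ for $t>0$, and $P(t)=0$ exactly when $t\le0$.
- **(A2)** Either $Q(t)=0$ for all $t\le0$, or $X$ is connected and $f_0$ is continuous on $X$.
- **(A3)** A point $x^0\in X$ and a real number $a<M_*$ are known. We put $b_0=f_0(x^0)$.

The second alternative in (A2) covers the setting of [13].

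**Definition 2.1.** A *call* of the solver with parameter $M\in[a,b_0]$ returns an arbitrary point $x\in Y$. The call *fails* if $x$ is not a global solution of $(P(M))$. It is *accepted* if $F(x,M)=0$ and *rejected* otherwise. A *miss* is a rejected call with $M>M_*$. The number of misses among the first $n$ calls is denoted by $e_n$.

**Lemma 2.1.** *Under (A1)–(A3), an accepted call returns a point $x\in X$ with $f_0(x)\le M$, and every miss is a failed call.*

*Proof.* The first assertion follows from (A1). Let $M_*<M\le b_0$, and choose $y\in X$ with $f_0(y)<M$. Under the first alternative in (A2), $F(y,M)=0$. Under the second, $f_0(X)$ is an interval containing $f_0(y)$ and $b_0$, so it contains $M$. In both cases $\min_YF(\cdot,M)=0$, and a rejected call fails. □

**Example 2.1.** For $\theta,\delta\in(0,1)$, consider the following problem in $\mathbb R^2$:

$$
(T_{\theta,\delta})\qquad\min\ x_1\quad\text{s.t.}\quad f_1(x)=\min\{\delta,\ \operatorname{dist}(x,[\theta,1]\times\{0\})\}\le0.
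$$

Take $Y=(-1,2)^2$, $x^0=(1,0)$ and $a=0$. The functions $f_0,f_1$ are continuous, $X$ is connected and compact, and $M_*=\theta$. For each $M\in[0,1]$, the infeasible point $(M,1)$ is a local minimizer of $F(\cdot,M)$.

Let $\theta=1/4$, and suppose that the first call of OPFA returns $(1/2,1)$. Its bracket becomes $[1/2,1]$. If all later calls are exact, its iterates tend to $(1/2,0)$, which is not optimal. □

Fix $p\in(0,1/2]$. Let $h(s)=-s\ln s-(1-s)\ln(1-s)$ and

$$
r(\mu)=\max_{0\le s\le p}\{h(s)+s\ln(1-e^{-\mu})\},\qquad\mu>0.
$$

Elementary maximization gives

$$
G(s,\tau)=\sup_{0<\lambda<1}\{h(s)+s\ln(1-\lambda)+\tau\ln\lambda\},\tag{2}
$$

with maximizer $\lambda=\tau/(s+\tau)$ when $s,\tau>0$.

**Lemma 2.2.** *The following assertions hold.*

(i) *$r$ is concave and differentiable, $0<r(\mu)<1$, and $0<r'(\mu)\le e^{-\mu}$.*

(ii) *$e^{r(\mu)}\le e^{p\nu}\big(1+(1-e^{-\mu})e^{-\nu}\big)$ for all $\nu\ge0$.*

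(iii) *$r(\mu)\le(1-p)\mu$ for all $\mu\ge\omega_p$.*

(iv) *$R(\tau_p)=U_p(\tau_p)=\omega_p(1-p-\tau_p)>0$, and*

$$
R_p(\tau)=\max\Big\{0,\ \sup_{\mu\ge\omega_p}\big(r(\mu)-\mu\tau\big)\Big\}.
$$

*In particular, $R_p$ is continuous and nonincreasing, and it is positive exactly on $[0,1-p)$.*

*Proof.* Put $\kappa=1-e^{-\mu}$. For $c>0$, the concave function $h(s)+s\ln c$ has maximum $\ln(1+c)$ on $[0,1]$, attained at $s=c/(1+c)$. Thus $r(\mu)=\ln(1+\kappa)$ if $\kappa/(1+\kappa)\le p$, and $r(\mu)=h(p)+p\ln\kappa$ otherwise. It follows that $0<r\le\ln2$ and

$$
r'(\mu)=\min\Big\{\frac1{2e^\mu-1},\ \frac p{e^\mu-1}\Big\},
$$

which proves (i).

For $s\le p$ and $\nu\ge0$ we have $h(s)+s\ln\kappa\le p\nu+h(s)+s\ln(\kappa e^{-\nu})$. This gives (ii).

The function $\ln(2-e^{-\mu})$ is strictly concave and bounded on $[0,\infty)$, and it vanishes at $0$ with slope $1$. So $\omega_p$ exists and is unique. Since this function is at least $r$, (iii) follows.

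For (iv), let $\kappa=1-e^{-\omega_p}$. Then

$$
(1+\kappa)(1-p)\omega_p=(1+\kappa)\ln(1+\kappa)\le\kappa+\kappa^2/2\le-\ln(1-\kappa)=\omega_p .
$$

Hence $(1-\tau_p)/2=\kappa/(1+\kappa)\le p$. Consequently $r(\omega_p)=(1-p)\omega_p$, $r'(\omega_p)=\tau_p$, and $U_p(\tau_p)=R(\tau_p)>0$.

By (2), $\sup_{\mu>0}(r(\mu)-\mu\tau)=U_p(\tau)$. If $\tau\le\tau_p$, concavity shows that the restriction $\mu\ge\omega_p$ does not change this supremum. If $\tau\ge\tau_p$, the restricted supremum is attained at $\omega_p$ and equals $\omega_p(1-p-\tau)$. □

The algorithm keeps the last accepted point $z^n$ and its parameter $b_n$, and it works in stages. Between stages, it stores a list of labelled half-open intervals that partition $[a,b_n)$. Each stage searches the rightmost interval and holds the fraction of accepted calls to about $p$ or less. If $M_*$ lies in that interval, the stage makes progress. If it does not, the solver has to miss on about a fraction $1-p$ of the calls or more.

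Several ingredients are known. Querying a quantile of a weight function goes back to Horstein [9], and multiplicative weights are standard in search with lies; see [6]. The labels are updated by Zinkevich's online gradient method [16]. The quadratic potentials below are in the spirit of Blackwell's approachability argument [3].

**Robust OPFA Algorithm:**

**Step 1:** Set $n=0$ and $z^0=x^0$. The list consists of $[a,b_0)$ with label $\omega_p$.

**Step 2:** Begin a stage. Remove the rightmost interval $[u,v)$ from the list, and let $\mu$ be its label. Set $k=\lceil(n+1)^{1/5}\rceil$, $\lambda=e^{-\mu}$, $Z=0$, and $\ell(y)=0$ for $y\in[u,v)$.

**Step 3:** Put

$$
\nu=\frac{\max\{Z,0\}}k,\qquad\alpha=\frac{\max\{0,\,1-e^{p\nu-r(\mu)}\}}{1-\lambda}.
$$

Find $M\in[u,v)$ with $\int_u^M\lambda^{\ell(y)}dy=\alpha\int_u^v\lambda^{\ell(y)}dy$. Call the solver at $M$, obtain $x$, and increase $n$ by one.

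**Step 4:** If $F(x,M)=0$, set $z^n=x$, $b_n=M$, $v=M$, and add $1-p$ to $Z$. Otherwise set $z^n=z^{n-1}$, $b_n=b_{n-1}$, add $1$ to $\ell$ on $[u,M)$, and subtract $p$ from $Z$.

**Step 5:** If $v=u$, the stage is *aborted*; go to Step 2. Otherwise, if the stage has made fewer than $k^3$ calls, go to Step 3.

**Step 6:** The stage is *complete*. Split $[u,v)$ into the nonempty level sets of $l=k^2\lfloor\ell/k^2\rfloor$. Add each of them to the list with the label

$$
\max\{\omega_p,\ \mu+k^{-4}(k^3r'(\mu)-l)\},
$$

and go to Step 2.

**Remark 1.** Lemma 2.2(ii) gives

$$
0\le\alpha\le e^{-r(\mu)-(1-p)\nu}<1,\tag{3}
$$

so $M$ is well defined. The function $\ell$ is a nonincreasing, right-continuous step function with values in $[0,k^3]$. Hence Step 6 creates at most $k+1$ half-open intervals. Within a stage, $v=b_n$. The list is nonempty at Step 2 because $b_n\ge M_*>a$.

**Lemma 2.3.** *Consider a stage with parameters $k,\mu$ whose initial interval has length $\Delta$.*

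(i) *Among its first $t$ calls, at least $(1-p)t-k/p-2$ are rejected.*

(ii) *If the stage is complete and $c\ge0$, then at its end the set $\{y\in[u,v):\ell(y)\le c\}$ has length at most $\Delta\exp(-k^3r(\mu)+k^2/2+\mu c)$.*

*Proof.* (i) After $t$ calls, the number of rejections is $(1-p)t-Z$. If $Z\ge k/p$, then $p\nu\ge1>r(\mu)$, so $\alpha=0$ and $M=u$. Such a call either decreases $Z$ or aborts the stage. Therefore $Z<k/p+2$ throughout.

(ii) Let $W=\int_u^v\lambda^{\ell(y)}dy$, and let $\zeta\in\{1-p,-p\}$ be the change of $Z$ in one call. An acceptance multiplies $W$ by $\alpha$. A rejection multiplies it by $1-(1-\lambda)\alpha\le e^{p\nu-r(\mu)}$. By (3), the factor is at most $e^{-r(\mu)-\nu\zeta}$ in both cases.

The function $\Phi(Z)=\max\{Z,0\}^2/(2k)$ satisfies

$$
\Phi(Z+\zeta)\le\Phi(Z)+\nu\zeta+\frac1{2k}.
$$

Since $\Phi\ge0$ and $\Phi(0)=0$, summing over the $k^3$ calls gives $\sum\nu\zeta\ge-k^2/2$. So the final value of $W$ is at most $\Delta\exp(-k^3r(\mu)+k^2/2)$. On the set in question, the integrand is at least $e^{-\mu c}$. □

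We can now prove the convergence theorem.

**Theorem 2.4.** *Suppose that (A1)–(A3) hold and $p\in(0,1/2]$. For any behaviour of the solver, the Robust OPFA algorithm generates points $z^n\in X$ with the following properties.*

(i) *There is a constant $C$, depending only on $p$, such that for all $n\ge2$,*

$$
f_0(z^n)-M_*\le b_n-M_*\le(b_0-a)\exp\Big(-nR_p(e_n/n)+Cn^{4/5}\ln^2n\Big).\tag{4}
$$

(ii) *If $\liminf e_n/n<1-p$, then $f_0(z^n)\to M_*$. If, in addition, $f_0,\dots,f_m$ are lower semicontinuous, every limit point of $\{z^n\}$ solves (P).*

(iii) *If $\limsup e_n/n\le\tau<1-p$, then $\limsup\,(f_0(z^n)-M_*)^{1/n}\le e^{-R_p(\tau)}<1$.*

*These assertions remain true if $e_n$ is replaced by the number of failed calls.*

*Proof.* Lemma 2.1 gives $z^n\in X$ and $f_0(z^n)\le b_n$. Fix $n\ge2$. To prove (i), we may assume that $b_n>M_*$. We consider only the first $n$ calls. Put $K=\lceil n^{1/5}\rceil$ and $D=\omega_p+\ln(1+2n)$. The constants in $O(\cdot)$ depend only on $p$.

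*1. The number of stages.* Every stage has $k\le K$. The stages with a given $k$ start within a range of at most $5k^4$ values of the counter, so at most $5k$ of them are complete. Thus at most $5K^2$ stages are complete. Each stage removes one interval from the list, and each complete stage adds at most $K+1$. Hence there are $O(K^3)$ stages in all.

Call a stage *active* if its initial interval contains $M_*$, and *passive* otherwise. Since $v\ge b_n>M_*$, a passive stage has $u>M_*$. For the same reason, $M_*$ stays in $[u,v)$ during an active stage, so an active stage is never aborted.

Number the complete active stages $j=1,\dots,J$, where $J\le5K^2$. Let $k_j,\mu_j$ be their parameters, and let $l_j$ be the value of $l$ at $M_*$ in Step 6. Define the concave functions

$$
\varphi_j(\mu)=k_j^3r(\mu)-\mu l_j.
$$

Passive stages do not touch the interval containing $M_*$. So stage $1$ starts on $[a,b_0)$, and stage $j+1$ starts on the piece of stage $j$ that contains $M_*$. The labels of these pieces satisfy

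$$
\mu_1=\omega_p,\qquad\mu_{j+1}=\max\{\omega_p,\ \mu_j+k_j^{-4}g_j\},\qquad g_j=\varphi_j'(\mu_j),\qquad|g_j|\le k_j^3.\tag{5}
$$

By Lemma 2.2(i), $\mu_{j+1}\le\mu_j+e^{-\mu_j}$, and hence $e^{\mu_{j+1}}\le e^{\mu_j}+2$. All $\mu_j$ therefore lie in $[\omega_p,D]$.

*2. Progress in active stages.* At the end of stage $j$, the set $\{\ell\le l_j+k_j^2\}$ includes the piece containing $M_*$. It also includes $[M_*,v)$, because $\ell$ is nonincreasing. Applying Lemma 2.3(ii) to the stages $1,\dots,J$ in turn, we get

$$
E:=\ln\frac{b_0-a}{b_n-M_*}\ \ge\ \sum_{j=1}^J\Big(\varphi_j(\mu_j)-\frac{k_j^2}2-\mu_jk_j^2\Big)\ \ge\ \sum_{j=1}^J\varphi_j(\mu_j)-O(K^4D).\tag{6}
$$

*3. Comparison with a fixed label.* Let $\mu\in[\omega_p,D]$. By (5), $|\mu_{j+1}-\mu|\le|\mu_j+k_j^{-4}g_j-\mu|$. Squaring and using concavity gives

$$
\varphi_j(\mu)-\varphi_j(\mu_j)\le g_j(\mu-\mu_j)\le\frac{k_j^4}2\big[(\mu_j-\mu)^2-(\mu_{j+1}-\mu)^2\big]+\frac{k_j^2}2.
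$$

The $k_j$ are nondecreasing. By summation by parts, the right-hand sides add up to at most $(K^4D^2+JK^2)/2$. With $N=\sum_jk_j^3$, (6) yields

$$
E\ge Nr(\mu)-\mu\sum_jl_j-O(K^4D^2).\tag{7}
$$

*4. The number of misses.* In an active stage, $\ell(M_*)$ counts the misses, so stage $j$ has at least $l_j$ of them. In a passive stage, every rejection is a miss. At most one active stage is unfinished, so the passive stages contain at least $n-N-K^3$ calls. Summing Lemma 2.3(i) over these $O(K^3)$ stages gives

$$
e_n\ge\sum_jl_j+(1-p)(n-N)-O(K^4).
$$

We insert this in (7) and use Lemma 2.2(iii):

$$
E\ge Nr(\mu)+(1-p)\mu(n-N)-\mu e_n-O(K^4D^2)\ge nr(\mu)-\mu e_n-O(K^4D^2).
$$

For $\mu>D$, Lemma 2.2(i) gives $nr(\mu)\le nr(D)+ne^{-D}\le nr(D)+1$. The last bound on $E$ thus holds uniformly for all $\mu\ge\omega_p$. Since also $E\ge0$, Lemma 2.2(iv) proves (4).

Under the hypothesis of (ii), (4) shows that $b_n\to M_*$ along a subsequence. The sequence $\{b_n\}$ is monotone, so it converges to $M_*$, and so does $f_0(z^n)$. By lower semicontinuity, every limit point of $\{z^n\}$ is feasible and has value at most $M_*$.

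Assertion (iii) follows from (4), since $R_p$ is continuous and nonincreasing. The final assertion follows from Lemma 2.1 and the monotonicity of $R_p$. □

**Remark 2.** Exact zeros are not essential. Fix $\epsilon>0$, accept a call when $F(x,M)\le\epsilon$, and stop if the list is empty at Step 2. A miss is then a call with $M>M_*$ that does not return an $\epsilon$-minimizer. We have $F(z^n,b_n)\le\epsilon$. The bound on $b_n-M_*$ in (4) holds with the same proof, because it is trivial when $b_n\le M_*$.

## 3. Optimality of the exponents.

In this section $P$ and $Q$ are fixed. They satisfy (A1) and

- **(A4)** $Q$ is nondecreasing on $[0,\infty)$, and $P(t)\to0$ as $t\downarrow0$.

**Definition 3.1.** An *objective parameter method* chooses parameters $M\in[a,b_0]$ one after another and proposes a point $\hat x^n$ after each number $n$ of calls. It may use the returned points, the values and germs of the $f_i$ at these points and at $x^0$, and private random choices. It has no other access to the problem.

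The method *guarantees* a function $\rho:[0,1]\to[0,\infty)$ if the following holds whenever $0<c<\rho(\tau)$. There is an $n_0$ such that, for all $n\ge n_0$, all problems $(T_{\theta,\delta})$ and all solvers, the event

> at most $\tau n$ of the first $n$ calls fail, and $\hat x^n$ is not a feasible point with $f_0(\hat x^n)\le M_*+e^{-cn}$

has probability at most $1/3$. A solver may be randomized and may react to past calls, but it does not see the private choices of the method.

The definition asks for a guarantee only on the problems of Example 2.1. A lower bound for it therefore applies to every class of problems containing them.

We first show that the accuracy of a search is limited by its fraction of accepted calls. The reference distribution in the proof is the usual one from the method of types; see [8].

**Lemma 3.1.** *Let $\tau\in[0,1]$ and $\xi\in(0,1)$. For all sufficiently large $t$, there is a randomized rule which, given $\theta$, accepts or rejects $t$ successive queries $M$ and has the following properties.*

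(i) *It accepts only queries $M>\theta$, and it rejects at most $\tau t$ such queries.*

(ii) *Let $\theta$ be uniform on an interval of length $1/4$. Suppose that a questioner, using only the answers and independent random choices, produces the $t$ queries and then one more number. Let $s$ be the fraction of accepted queries. With probability at least $1-8(t+1)e^{-\xi t/2}$, all $t+1$ numbers are at distance greater than $\exp(-t(G(s,\tau)+\xi))$ from $\theta$.*

*Proof.* Put $B=\lceil t^{1/3}\rceil$, and cut the queries into $J=\lceil t/B\rceil$ consecutive blocks of lengths $B_j\le B$. Let $s_j$ be the fraction of accepted queries in block $j$, and let $l_j$ be the number of rejected queries $M>\theta$ in it. Queries $M\le\theta$ are always rejected.

Suppose first that $\tau>0$. By uniform continuity, we can choose $\tau'\in(0,\tau)$ with $G(s,\tau')\le G(s,\tau)+\xi/4$ for all $s$. Put

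$$
d_j=l_j-\tau'B_j,\qquad V_j=\sum_{i<j}d_i,\qquad\mu_j=\max\{V_j,0\}/B^2.
$$

In block $j$, reject each query $M>\theta$ independently with probability $\lambda_j$. Here $\lambda_j=e^{-\mu_j}$ if $\mu_j<2/\tau'$, and $\lambda_j=0$ otherwise.

Since $V_j$ decreases whenever $V_j\ge2B^2/\tau'$, we always have $V_j\le2B^2/\tau'+B$. Thus $\sum_jl_j=\tau't+V_{J+1}\le\tau t$ for large $t$, which is (i). Also $|d_j|\le B$. The potential $\max\{V,0\}^2/(2B^2)$ therefore gives, as in Lemma 2.3,

$$
\sum_j\mu_jd_j\ge-J/2.\tag{8}
$$

Fix the random choices of the questioner. Given $\theta$, a possible answer word $\sigma\in\{0,1\}^t$ has probability $\Pr_\theta(\sigma)=\prod_j(1-\lambda_j)^{s_jB_j}\lambda_j^{l_j}$, where $0^0=1$. We claim that

$$
B_jh(s_j)+\ln\big[(1-\lambda_j)^{s_jB_j}\lambda_j^{l_j}\big]\le B_jG(s_j,\tau')-\mu_jd_j.\tag{9}
$$

There are three cases.

- If $0<\lambda_j<1$, then (9) follows from (2).
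- If $\lambda_j=1$, then $s_j=\mu_j=0$, and both sides vanish.
- If $\lambda_j=0$, then $l_j=0$ and $-\mu_jd_j\ge2B_j$. Taking $\lambda=1/2$ in (2) gives $G(s_j,\tau')\ge h(s_j)-2$, which proves (9).

If $\tau=0$, we accept every query $M>\theta$ and set $\tau'=\lambda_j=\mu_j=d_j=0$. Then (i), (8) and (9) still hold, because $G(s,0)=h(s)$.

Now define a probability distribution on $\{0,1\}^t$ by

$$
\pi(\sigma)=\prod_j\Big[(B_j+1)\binom{B_j}{s_jB_j}\Big]^{-1}\ \ge\ (B+1)^{-J}\prod_je^{-B_jh(s_j)}.
$$

By (8), (9) and the concavity of $G$ in $s$, for large $t$ we have

$$
\ln\frac{\Pr_\theta(\sigma)}{\pi(\sigma)}\le tG(s,\tau')+\frac J2+J\ln(B+1)\le t\big(G(s,\tau)+\xi/2\big).\tag{10}
$$

The word $\sigma$ determines $s$ and the $t+1$ numbers. The values of $\theta$ within the stated distance of one of these numbers form a set of length at most $2(t+1)e^{-t(G(s,\tau)+\xi)}$. Integrate $\Pr_\theta(\sigma)$ over this set against the density $4$, use (10), and sum over $\sigma$. The result is at most $8(t+1)e^{-\xi t/2}$. Averaging over the choices of the questioner proves (ii). □

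A fast method must therefore obtain many acceptances. The next proof exploits this: the solver first pretends that the optimal value is larger than it is, and every acceptance during that time is a correct answer. Splitting a run into two phases to obtain a straight-line bound is analogous to Berlekamp's argument for symmetric errors [2].

**Theorem 3.2.** *Suppose that (A1) and (A4) hold. A function $\rho:[0,1]\to[0,\infty)$ is guaranteed by some objective parameter method if and only if there is a $p\in(0,1/2]$ such that*

$$
\rho(\tau)\le R_p(\tau)\qquad\text{for all }\tau\in[0,1].
$$

*None of the functions $R_p$ dominates another.*

*Proof.* Sufficiency follows from Theorem 2.4. The last assertion holds because $R_p(0)=h(p)$ increases strictly with $p$, while the first zero $1-p$ of $R_p$ decreases strictly. For necessity, suppose that a method guarantees $\rho$.

*1. The solvers.* For each $n$, choose $\delta_n\in(0,e^{-2n}/2)$ with $P(\delta_n)\le Q(e^{-2n}/2)$. On $(T_{\theta,\delta_n})$ we use solvers that accept by returning $(M,0)$, only when $M>\theta$, and reject by returning $(M,1)$. The germs of $f_0,f_1$ at these points and at $x^0$ do not depend on $\theta$. So the method is a questioner in the sense of Lemma 3.1. We take the first coordinate of its proposal as the final number.

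An accepted call does not fail. Neither does a rejected call with $M<\theta-e^{-2n}$. Indeed, $F((M,1),M)=P(\delta_n)$, and every point with $f_1(x)=\delta_n$ has $F(x,M)\ge P(\delta_n)$. Every other point has $x_1>\theta-\delta_n$, so that $F(x,M)\ge Q(e^{-2n}/2)\ge P(\delta_n)$.

Since $G+\xi<2$, the distance in Lemma 3.1(ii) exceeds $e^{-2n}$ for $t\le n$. Hence, when the rule of that lemma is used for $t\le n$ calls with the true $\theta$, at most $\tau t$ of them fail on the event in (ii).

*2. Accuracy forces acceptances.* Let $0<c<\rho(\tau)$ and $\xi\in(0,1)$. Draw $\theta'$ uniformly from $[1/2,3/4]$, and use the rule of Lemma 3.1 for the first $t\le n$ calls on $(T_{\theta',\delta_n})$. By the guarantee and part 1,

$$
e^{-t(G(s,\tau)+\xi)}<|\hat x^t_1-\theta'|\le e^{-ct}
$$

with probability at least $2/3-o(1)$ as $t\to\infty$, uniformly in $n\ge t$. Thus, for large $t$,

$$
\Pr\{G(s,\tau)>c-\xi\}\ge3/5.\tag{11}
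$$

Letting $c\uparrow\rho(\tau)$ and $\xi\downarrow0$ shows that $\rho\le U_{1/2}$.

Since $U_q(\tau)$ is continuous in $q$, there is a least $p\in[0,1/2]$ such that $\rho\le U_p$ on $[0,1]$. If $p=0$, then $\rho=0$ and there is nothing to prove. Assume that $p>0$. By (1), it remains to consider $\tau>\tau_p$.

*3. Acceptances let the solver conceal the optimum.* Fix $\tau>\tau_p$ and $\beta\in(0,1)$ with $\beta(1-p)+(1-\beta)\tau_p<\tau$. Choose $q\in(0,p)$ such that

$$
\beta(1-q)+(1-\beta)\tau_p<\tau.\tag{12}
$$

By the minimality of $p$, there is a $\tilde\tau$ with $\rho(\tilde\tau)>U_q(\tilde\tau)$. Choose $c$ and an arbitrarily small $\xi\in(0,1)$ with $U_q(\tilde\tau)<c-\xi<c<\rho(\tilde\tau)$.

Let $n$ be large and $t=\lfloor\beta n\rfloor$. Draw $\theta\in(0,1/4]$ and $\theta'\in[1/2,3/4]$ independently and uniformly. The true problem is $(T_{\theta,\delta_n})$.

Answer the first $t$ calls by the rule for $\theta'$ and $\tilde\tau$. This is permitted because $\theta'>\theta$. What the method observes has the same distribution as in part 2. By (11), with probability at least $3/5$ we have $G(s,\tilde\tau)>U_q(\tilde\tau)$, and hence $s>q$. In that case at most $(1-q)t$ of these calls fail.

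Answer the next $n-t$ calls by the rule for $\theta$ and $\tau_p$. The first phase is independent of $\theta$, so it can be counted among the random choices of the questioner. By Lemma 3.1, part 1 and (12), the following both hold with probability at least $3/5-o(1)$:

- at most $(1-q)t+\tau_p(n-t)\le\tau n$ calls fail;
- $|\hat x_1^n-\theta|>\exp\big(-(n-t)(R(\tau_p)+\xi)\big)$.

For large $n$, this event has probability greater than $1/3$ for some fixed $\theta$. Definition 3.1 therefore forces

$$
\rho(\tau)\le(1-\beta)\big(R(\tau_p)+\xi\big).
$$

Let $\xi\downarrow0$ and then $\beta\uparrow\min\{1,(\tau-\tau_p)/(1-p-\tau_p)\}$. By Lemma 2.2(iv),

$$
\rho(\tau)\le\omega_p\max\{0,\,1-p-\tau\}=R_p(\tau).\qquad\square
$$

## 4. Examples.

The statements of optimality below refer to the setting of Theorem 3.2.

**Example 4.1.** Let $p=1/2$ and $\phi=(1+\sqrt5)/2$. The number $\lambda=e^{-\omega_p}<1$ satisfies $\lambda(2-\lambda)^2=1$, so $\lambda=\phi^{-2}$ and $\tau_p=\sqrt5-2$. Thus

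$$
R_{1/2}(\tau)=\begin{cases}R(\tau),&0\le\tau\le\sqrt5-2,\\(1-2\tau)\ln\phi,&\sqrt5-2\le\tau\le1/2,\\0,&1/2\le\tau\le1.\end{cases}
$$

At $\tau=0$ this is $\ln2$, the exponent with which OPFA shrinks its bracket. Since $R_p(0)=h(p)<\ln2$ for $p<1/2$, the function $R_{1/2}$ is the largest guarantee that preserves the exponent of bisection.

**Example 4.2.** Suppose that a method guarantees a positive exponent at some $\tau\ge1/2$. Then $p<1-\tau$ in Theorem 3.2, so its guaranteed exponent for an exact solver is less than $h(1-\tau)$. Every smaller value is attained by a suitable choice of $p$. Moreover, no single method guarantees a positive exponent for all $\tau<1$, although each fixed $\tau<1$ can be handled.

Table 4.1 lists rounded values of (1). The last row is the best exponent available to a method tuned to one value of $\tau$.

**Table 4.1**

| $\tau$ | 0 | 0.1 | 0.2 | 0.3 | 0.4 | 0.5 | 0.6 |
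|---|---|---|---|---|---|---|---|
| $R_{1/2}(\tau)$ | 0.693 | 0.427 | 0.291 | 0.192 | 0.096 | 0 | 0 |
| $R_{1/3}(\tau)$ | 0.637 | 0.402 | 0.284 | 0.198 | 0.133 | 0.082 | 0.033 |
| $R(\tau)$ | 0.693 | 0.427 | 0.291 | 0.199 | 0.133 | 0.085 | 0.051 |

## 5. Conclusions.

Global convergence with the penalty function of [13] does not require a solver that is always right. Under (A1)–(A3), the Robust OPFA algorithm produces feasible points whose values converge linearly whenever the upper limit of the failure fraction is below $1-p$. In the model of Section 3, its exponents form the complete set of maximal guarantees. These results concern the number of subproblems and are sharp in the exponent. The lower-order term in (4) has not been optimized, and we make no claim about performance on short runs.
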